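\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\title{An elementary proof of universal approximation in Fr\'echet spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\Span}{span}

\begin{document}

\begin{abstract}
We give a short proof of the universal approximation theorem of Benth, Detering and Galimberti for neural networks on a Fr\'echet space. The network is built in three steps: the target function is replaced by a quotient of two exponential sums, the denominator is removed by a geometric series, and each exponential is replaced by an average of neurons. Apart from compactness, the construction needs only the Hahn--Banach theorem, which supplies linear functionals. It uses no measure theory, no Fourier analysis, and neither the Weierstrass nor the Stone--Weierstrass theorem. Scalar and Banach space valued functions are treated at once. The discriminatory property of the activation function and the result for multi-layer networks follow as consequences.
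\end{abstract}
\maketitle

\section{Introduction}

Call a continuous function $\beta:\R\to\R$ a {\em sigmoid} if $\beta(t)\to1$ as $t\to\infty$ and $\beta(t)\to0$ as $t\to-\infty$. By the classical universal approximation theorem, linear combinations of the functions $x\mapsto\beta(a^\top x+b)$ then come uniformly close to any continuous function on a compact subset of $\R^n$; see Cybenko \cite{Cyb} and Hornik, Stinchcombe and White \cite{HSW}. Leshno {\it et al.} \cite{LLPS} showed that every continuous $\beta$ other than a polynomial has this property.

Benth, Detering and Galimberti \cite{BDG} introduced networks on a Fr\'echet space $\X$ in which the activation function is a continuous map $\sigma:\X\to\X$. Their {\em neurons} are the functions
\[
\mathcal N_{\ell,A,b}(x):=\langle\ell,\sigma(Ax+b)\rangle,\qquad \ell\in\X',\ A\in\mathcal L(\X),\ b\in\X,
\]
where $\X'$ is the topological dual and $\mathcal L(\X)$ the space of continuous linear operators. We write $\mathfrak N(\sigma)$ for the linear span of the neurons. The role of the sigmoid condition is taken by a {\em separating property}, which prescribes the limits of $\sigma$ along rays according to their position relative to a hyperplane. The main result, \cite[Thms. 2.3 and 2.8]{BDG}, says that a bounded $\sigma$ with this property is {\em discriminatory}, meaning that no non-zero measure on a compact set annihilates all neurons, and that $\mathfrak N(\sigma)$ is therefore dense in $C(\X;\R)$. It is extended to functions with values in a Banach space $\Y$ in \cite[Thm. 3.2]{BDG}.

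In this paper we prove these statements by constructing the network. The usual way to pass from scalar to vector valued targets is to approximate $f$ by $\sum_j\pi_jf(y_j)$, where $(\pi_j)$ is a partition of unity. Our point is that one choice of the partition settles the scalar problem as well. If the $\pi_j$ are normalised Gaussians of equal width, the quadratic terms cancel and leave
\[
\pi_j=\frac{e^{a_j}}{Q},\qquad Q=\sum_je^{a_j},
\]
with {\em affine} functions $a_j$. We may arrange that $Q\le1$ on the given compact set. The geometric series $1/Q=\sum_{r\ge0}(1-Q)^r$ then removes the denominator, and only exponentials of affine functions remain. These are turned into neurons by the formula
\[
e^s=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\beta\Big(n^2\big(s-\log\tfrac kn\big)\Big),
\]
which holds uniformly in $s\le0$ for every sigmoid $\beta$.

{\bf Related literature:} The proof in \cite{BDG} follows Cybenko's duality method. It shows that an annihilating measure vanishes on half-spaces, hence on the $\sigma$-algebra generated by $\X'$, and hence, by a theorem on Radon measures, on all Borel sets. Galimberti \cite{Gal} proves an $L^p$ version along similar lines. Baghbanbashi and Ghorbanalizadeh \cite{BG} treat scalar activation functions by combining duality, the finite dimensional theorem and the Stone--Weierstrass theorem.

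The closest work, and the simplest earlier proof that we know, is that of Bilokopytov and Xanthos \cite[Sec. 2]{BX}; see also Ismailov \cite{Ism} for scalar activation functions. They restrict $\sigma$ to a line and then apply three approximation theorems: the one-dimensional theorem for non-polynomial functions (proved by mollification, differentiation and the Weierstrass theorem), the Stone--Weierstrass theorem for exponential sums, and, for vector valued targets, the density of $C(K)\otimes\Y$ in $C(K;\Y)$. We keep the restriction to a line and the use of exponentials, which appears already in Diaconis and Shahshahani \cite{DS}, but we need none of the three theorems. The first is replaced by the formula above, and the other two together by one partition of unity and a geometric series. The theorem in \cite{BX} covers all non-polynomial activation functions, bounded or not, and is more general than ours. Our contribution is the proof.

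Each of our devices has a history. The formula for $e^s$ is an explicit case of the staircase approximation in Hornik, Stinchcombe and White \cite{HSW}. Approximation by normalised weights is the method of Shepard \cite{She}, and Bena\"im \cite{Ben} proved the universality of normalised Gaussian units in finite dimensions. The cancellation of the quadratic terms is familiar from the softmax model in statistics (see Bishop \cite[Sec. 4.2]{Bis}), and inversion by a geometric series is standard in Banach algebras. The elementary proof of the Stone--Weierstrass theorem by Brosowski and Deutsch \cite{BD} is related in spirit. Elementary proofs of universality on $\R^n$ are given by Monico \cite{Mon} with three hidden layers and by Sung \cite{Sun} with two, whereas the construction below needs one.

The paper is organised as follows. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, with its complete proof. In Section~\ref{sec:disc} we record the statements of \cite{BDG} for an arbitrary discriminatory activation function, over the real or complex numbers. Section~\ref{sec:multi} deals with several hidden layers.

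\section{A direct approximation result}\label{sec:main}

Throughout this section $\X$ is a real Fr\'echet space and $(\Y,\norm{\cdot})$ is a real Banach space. An {\em affine function} is a function $x\mapsto\gamma(x)+c$ with $\gamma\in\X'$ and $c\in\R$. We denote by $\mathfrak N(\sigma;\Y)$ the space of finite sums $\sum_i\mathcal N^iv_i$ with $\mathcal N^i\in\mathfrak N(\sigma)$ and $v_i\in\Y$. Expanding the $v_i$ in a normalised basis of their span, one can always take them to be linearly independent unit vectors, as is done in \cite[Thm. 3.2]{BDG}.

We use the Hahn--Banach theorem in the following form (see Rudin \cite[Thms. 1.21 and 3.5]{RudFA}): if $F\subset\X$ is a finite dimensional subspace and $u\notin F$, then some $\ell\in\X'$ vanishes on $F$ and has $\ell(u)=1$. In particular, $\X'$ separates the points of $\X$.

The next two notions are those of \cite{BDG}.

\begin{definition}\label{def:sep}
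A continuous map $\sigma:\X\to\X$ has the {\em separating property} if there are $\psi\in\X'\setminus\{0\}$ and $u_+,u_-,u_0\in\X$, with $u_+\notin\Span\{u_0,u_-\}$ or $u_-\notin\Span\{u_0,u_+\}$, for which
\[
\lim_{\lambda\to\infty}\sigma(\lambda x)=
\begin{cases}
u_+&\text{if }\psi(x)>0,\\
u_-&\text{if }\psi(x)<0,\\
u_0&\text{if }\psi(x)=0.
\end{cases}
\]
It is {\em discriminatory} if, for every compact $K\subset\X$, the only finite signed regular Borel measure $\mu$ on $K$ with $\int_K\mathcal N_{\ell,A,b}\,d\mu=0$ for all $\ell,A,b$ is $\mu=0$.
\end{definition}

Here is the main result. In \cite{BDG} the range of $\sigma$ is also assumed to be von Neumann-bounded, which we shall not need.

\begin{theorem}\label{thm:main}
Let $\sigma:\X\to\X$ be continuous and have the separating property.
\begin{enumerate}
\item[(i)] For every compact $K\subset\X$, $f\in C(K;\Y)$ and $\varepsilon>0$ there is $\mathcal N\in\mathfrak N(\sigma;\Y)$ with
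\[
\sup_{x\in K}\norm{f(x)-\mathcal N(x)}<\varepsilon.
\]
In particular, $\mathfrak N(\sigma)$ is dense in $C(\X;\R)$ for the topology of uniform convergence on compact sets.
\item[(ii)] The map $\sigma$ is discriminatory.
\end{enumerate}
\end{theorem}

The proof rests on two estimates. The first produces the exponential function from any sigmoid.

\begin{lemma}\label{lem:exp}
Let $\beta$ be a sigmoid. As $n\to\infty$,
\[
S_n(s):=\frac1n\sum_{k=1}^n\beta\Big(n^2\big(s-\log\tfrac kn\big)\Big)\longrightarrow e^s\qquad\text{uniformly in }s\le0.
\]
\end{lemma}

\begin{proof}
Let $H$ be the indicator function of $[0,\infty)$, fix $s\le0$, and put $t_k:=n^2(s-\log\frac kn)$. We have $t_k\ge0$ exactly when $k\le ne^s$, so $\frac1n\sum_{k=1}^nH(t_k)=\lfloor ne^s\rfloor/n$, which is within $1/n$ of $e^s$. Since $\log'\ge1$ on $(0,1]$, the numbers $t_1,\dots,t_n$ are at least $n$ apart, and at most one of them lies in $(-n/2,n/2)$. Therefore
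\[
\abs{S_n(s)-e^s}\le\frac1n+\frac1n\sup_{t\in\R}\abs{\beta(t)-H(t)}+\sup_{\abs t\ge n/2}\abs{\beta(t)-H(t)}.
\]
The right-hand side does not depend on $s$. It tends to $0$ because $\beta-H$ is bounded and vanishes at $\pm\infty$.
\end{proof}

The second approximates $f$ by a quotient of exponential sums.

\begin{lemma}\label{lem:quot}
Let $K\subset\X$ be compact and non-empty, $f\in C(K;\Y)$ and $\varepsilon>0$. There are points $y_1,\dots,y_J\in K$ and affine functions $a_1,\dots,a_J$ such that
\[
\sup_{x\in K}\norm{f(x)-\frac{P(x)}{Q(x)}}<\varepsilon,\qquad\text{where}\quad P:=\sum_{j=1}^Je^{a_j}f(y_j),\quad Q:=\sum_{j=1}^Je^{a_j}.
\]
\end{lemma}

\begin{proof}
The set of $(x,y)\in K\times K$ with $\norm{f(x)-f(y)}\ge\varepsilon/2$ is compact and misses the diagonal. As $\X'$ separates points, it is covered by the open sets $\{(x,y);\ \gamma(x-y)^2>2\}$, $\gamma\in\X'$. Let $\gamma_1,\dots,\gamma_m$ give a finite subcover (possibly $m=0$), and set $q(x):=\sum_{i=1}^m\gamma_i(x)^2$. Then, for $x,y\in K$,
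\begin{equation}\label{eq:q}
q(x-y)\le2\quad\Longrightarrow\quad\norm{f(x)-f(y)}<\varepsilon/2.
\end{equation}
Choose $y_1,\dots,y_J\in K$ such that the open sets $\{x;\ q(x-y_j)<1\}$ cover $K$. For $\lambda>0$ the functions
\[
a_j(x):=\lambda\big(q(x)-q(x-y_j)\big)=2\lambda\sum_{i=1}^m\gamma_i(y_j)\gamma_i(x)-\lambda q(y_j)
\]
are affine, and the weights
\[
\pi_j(x):=\frac{e^{a_j(x)}}{Q(x)}=\frac{e^{-\lambda q(x-y_j)}}{\sum_{k=1}^Je^{-\lambda q(x-y_k)}}
\]
are positive with sum $1$. Let $x\in K$. The last denominator is at least $e^{-\lambda}$, so $\pi_j(x)\le e^{-\lambda}$ whenever $q(x-y_j)>2$. For the other indices $j$ we use \eqref{eq:q}. With $M:=\sup_K\norm f$ this gives
\[
\norm{f(x)-\frac{P(x)}{Q(x)}}\le\sum_{j=1}^J\pi_j(x)\norm{f(x)-f(y_j)}\le\frac\varepsilon2+2MJe^{-\lambda},
\]
which is less than $\varepsilon$ for large $\lambda$.
\end{proof}

A geometric series now connects the two lemmas.

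\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Replacing $\psi$ by $-\psi$ interchanges $u_+$ and $u_-$, so we may assume $u_+\notin\Span\{u_-\}$. Choose $\ell\in\X'$ with $\ell(u_+)=1$ and $\ell(u_-)=0$, and $w\in\X$ with $\psi(w)=1$. Then
\begin{equation}\label{eq:beta}
\beta(t):=\langle\ell,\sigma(tw)\rangle,\qquad t\in\R,
\end{equation}
is a sigmoid. For every affine function $a=\gamma+c$, the function $\beta\circ a$ is the neuron $\mathcal N_{\ell,A,b}$ with $Ax=\gamma(x)w$ and $b=cw$. Hence $S_n\circ a\in\mathfrak N(\sigma)$ for every affine $a$ and every $n$.

We may assume $K\ne\emptyset$. Take $P$ and $Q$ from Lemma~\ref{lem:quot}, with $\varepsilon/3$ in place of $\varepsilon$. Subtracting one large constant from all the $a_j$ does not change $P/Q$, so we may assume that $Q\le1$ on $K$. Then each $a_j\le0$ on $K$. Since $\min_KQ>0$ and $P/Q$ is bounded on $K$, we can fix $R\in\N$ so large that
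\[
g:=\sum_{r=0}^{R-1}(1-Q)^rP=\frac PQ-(1-Q)^R\,\frac PQ
\]
is within $\varepsilon/3$ of $P/Q$ on $K$. Multiplying out, we write $g$ as a finite sum $\sum_ie^{h_i}v_i$, where $v_i\in\Y$ and each $h_i$ is a sum of functions $a_j$, with repetitions allowed. Thus $h_i$ is affine and $h_i\le0$ on $K$. By Lemma~\ref{lem:exp}, the network
\[
\mathcal N:=\sum_i(S_n\circ h_i)\,v_i\in\mathfrak N(\sigma;\Y)
\]
is within $\varepsilon/3$ of $g$ on $K$ for large $n$. Adding the three errors proves (i).

(ii) If $\mu$ annihilates all neurons, then by (i) with $\Y=\R$ and the finiteness of $\abs\mu(K)$, it annihilates every $f\in C(K;\R)$. A finite regular Borel measure on a compact Hausdorff space is determined by its integrals of continuous functions (see Rudin \cite[Thm. 6.19]{RudRC}), so $\mu=0$.
\end{proof}

\begin{remark}\label{rem:V}
After its first paragraph, the proof of (i) uses just one fact about the linear space $\mathfrak N(\sigma)$: for some sigmoid $\beta$, it contains $\beta\circ a$ for all affine $a$. Statement (i) therefore holds for every linear space of real functions on $\X$ with this property. For $\X=\R^n$ this includes the classical theorem of Cybenko.
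\end{remark}

\begin{example}
In a Hilbert space the data of Lemma~\ref{lem:quot} can be read off from the modulus of continuity of $f$. Take $\delta>0$ such that $\norm{f(x)-f(y)}<\varepsilon/2$ whenever $x,y\in K$ are at distance at most $2\delta$. Then $q(x):=\delta^{-2}\langle x,x\rangle$ satisfies \eqref{eq:q} and can be used in the rest of that proof. The points $y_j\in K$ are the centres of any finite cover of $K$ by open balls of radius $\delta$, and
\[
a_j(x)=\lambda\delta^{-2}\big(2\langle x,y_j\rangle-\langle y_j,y_j\rangle\big),
\]
where $\lambda>0$ is any number with $e^\lambda>4MJ/\varepsilon$.
\end{example}

\section{Approximation for general discriminatory activation functions}\label{sec:disc}

Theorems 2.3 and 3.2 of \cite{BDG} are stated over $\mathbb F\in\{\R,\C\}$ and take the discriminatory property as their hypothesis; for $\mathbb F=\C$, the functionals, operators, spans and measures are complex. We did not need this implication above, and we include it so that these statements are covered in full. The scalar case is the duality argument of Cybenko \cite{Cyb}.

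\begin{proposition}
Let $\X$ be a Fr\'echet space and $\Y$ a Banach space over $\mathbb F$, and let $\sigma:\X\to\X$ be continuous and discriminatory. Then for every compact $K\subset\X$, the restrictions to $K$ of the elements of $\mathfrak N(\sigma;\Y)$ are dense in $C(K;\Y)$.
\end{proposition}

\begin{proof}
Let $K\neq\emptyset$. By the Riesz representation theorem \cite[Thm. 6.19]{RudRC}, every continuous linear functional on $C(K;\mathbb F)$ is integration against a finite regular Borel measure. If it vanishes on all neurons, it is zero by hypothesis. By the Hahn--Banach theorem, $\mathfrak N(\sigma)$ is thus dense in $C(K;\mathbb F)$.

Now let $f\in C(K;\Y)$. Lemma~\ref{lem:quot}, applied to the underlying real spaces, approximates $f$ uniformly by a finite sum $\sum_j\pi_jf(y_j)$ with $\pi_j\in C(K;\R)$. It remains to replace each $\pi_j$ by a sufficiently close element of $\mathfrak N(\sigma)$.
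\end{proof}

\section{Multi-layer networks}\label{sec:multi}

We return to real spaces. For $L\in\N$, an {\em $L$-layer neuron} is a function
\[
x\mapsto\langle\ell,(\sigma\circ T_1\circ\cdots\circ\sigma\circ T_L)(x)\rangle,
\]
where $\ell\in\X'$ and $T_j(x)=A_jx+b_j$ with $A_j\in\mathcal L(\X)$ and $b_j\in\X$. Let $\mathfrak N_L(\sigma)$ be the span of these functions. Its density is proved in \cite[Prop. 5.2]{BDG} when $\X$ is separable, $\sigma$ is bounded and $u_0=u_-=0$. Remark~\ref{rem:V} gives it without these restrictions.

\begin{proposition}
Let $\X$ be a real Fr\'echet space, and let $\sigma:\X\to\X$ be continuous and have the separating property. For every $L\in\N$, Theorem~\ref{thm:main}(i) holds with $\mathfrak N_L(\sigma)$ in place of $\mathfrak N(\sigma)$.
\end{proposition}

\begin{proof}
Let $\ell$, $w$ and $\beta$ be as in \eqref{eq:beta}, and fix $t_-,t_+\in\R$ with $\beta(t_-)\ne\beta(t_+)$. We construct continuous functions $\beta_L:\R\to\R$, with distinct finite limits $r_L^\pm$ at $\pm\infty$, such that $\beta_L\circ a$ is an $L$-layer neuron with output functional $\ell$ for every affine $a$.

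Start with $\beta_1:=\beta$. Given $\beta_L$, let $h:\R\to\R$ be the affine map with $h(r_L^\pm)=t_\pm$, and put $\beta_{L+1}:=\beta\circ h\circ\beta_L$. Its limits $\beta(t_\pm)$ are distinct. The function $\beta_{L+1}\circ a$ arises from the neuron $\beta_L\circ a$ by inserting the layer $z\mapsto\sigma\big(h(\ell(z))w\big)$ just before the output functional. This completes the induction.

Taking $a$ constant with $\beta_L\circ a\ne0$ shows that $\mathfrak N_L(\sigma)$ contains the constants. Hence the sigmoid $\tilde\beta:=(\beta_L-r_L^-)/(r_L^+-r_L^-)$ satisfies $\tilde\beta\circ a\in\mathfrak N_L(\sigma)$ for all affine $a$, and Remark~\ref{rem:V} applies.
\end{proof}

\end{document}
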